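# Non-Binary LDPC Codes on Tanner Graphs with Short Cycles: Random Labels over Large Alphabets Attain the Cycle-Free BP Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) decoding of $2^m$-ary low-density parity-check (LDPC) codes over memoryless binary-input output-symmetric (MBIOS) channels. The Tanner graph is any finite graph of minimum degree at least two, with no assumption on girth or expansion. For random labels from the general linear group, we prove that, after a fixed number of iterations, the belief in the transmitted symbol follows a scalar recursion up to $O(\log m)$ bits with high probability. As $m\to\infty$, every such graph therefore has the threshold of its cycle-free cover. Below the threshold, all symbols are eventually correct with probability $1-2^{-\Omega(m)}$. Above it, decoding fails with high probability at every fixed iteration. For a $(2,k)$-regular graph with $N$ symbols and girth $2g$, the average block error rate below the threshold lies between $2^{-O(gm)}$ and $N2^{-\Omega(gm)}$ for large $m$. Random Galois field labels with a random basis reach the same threshold when the initial messages are truncated. On the erasure channel, this threshold is exact for those labels under ordinary BP with unlimited iterations.

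## I. Introduction

Low-density parity-check (LDPC) codes go back to Gallager [1]. Their performance under belief propagation (BP) is predicted by density evolution [2], which treats the messages entering a node as independent. This is justified when the Tanner graph is locally a tree.

Davey and MacKay [3] observed that larger alphabets can improve performance. A $2^m$-ary code is specified by a Tanner graph and a label $h_{c,v}$ on each edge. Its codewords satisfy $\sum_v h_{c,v}x_v=0$ at every check node $c$. The labels are nonzero field elements or, more generally, invertible binary matrices [4]. Such codes are attractive at short lengths, where the graph has many short cycles and the tree assumption fails.

Label design is meant to compensate for these cycles. Poulliat et al. [5] chose the labels so that short zigzag cycles, that is, cycles whose variable nodes have degree two, carry no codeword. Nozaki, Kasai and Sakaniwa [6] determined exactly when BP decodes an isolated zigzag cycle. If the product of the label ratios around the cycle is primitive, decoding succeeds precisely when the bit log-likelihood ratios have positive sum. Thus the harm done by a well-labeled cycle is exponentially small in $m$. The same authors treated matrix labels in [7].

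These results concern one cycle whose surroundings are already decoded. In this paper, we ask whether labels can neutralize all the cycles of a graph at once, when the cycles overlap and every symbol is noisy. We show that random labels do so as $m\to\infty$. To every finite Tanner graph $G$ of minimum degree at least two we attach a number $\eta^*(G)$ that depends only on its universal cover. For a memoryless binary-input output-symmetric (MBIOS) channel of capacity $1-\eta$, we prove the following.

1. With random invertible matrices as labels, the result of any fixed number of iterations is predicted by a scalar recursion. Its input is one number for each received symbol (Theorem 1).
2. With these labels and $\eta<\eta^*(G)$, all decisions become correct after a bounded number of iterations and stay correct, except with probability $2^{-\Omega(m)}$. If $\eta>\eta^*(G)$, decoding fails with high probability at every fixed iteration (Theorem 2).
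3. For $(2,k)$-regular graphs with these labels, large $m$ and $\eta<\eta^*(G)$, the average block error rate is exponential in the product of $m$ and the girth, up to a factor of the code length (Theorem 3).
4. Random field labels with a random basis also reach $\eta^*(G)$ if the initial messages are truncated. On the binary erasure channel (BEC), truncation is unnecessary and the converse holds for unlimited iterations (Theorem 4).

Except on the BEC, our converse covers only a fixed number of iterations. Our constants are large, so the results do not give numerical predictions for small fields.

The scalar recursion itself is known. Montanari and Urbanke [8] and Tazoe, Kasai and Sakaniwa [9] derived it for subspace channels with independent incoming messages, and [9] computed its thresholds for regular and coupled ensembles. Our contribution is that it governs BP on a fixed graph with cycles, over every MBIOS channel. Exact analyses of BP in the presence of cycles exist for special cases, such as a single loop [6], [10] and binary cycle codes [11].

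Our proofs sort tuples of vectors by their linear dependencies, as is done for random linear codes in [12]. We control the dependencies by an invariant order on a free group, a device we borrow from Mineyev [13]. Related rank questions occur in Friedman's theory of sheaves on graphs [14], which includes an example where commuting coefficients lose rank.

Section II fixes the model. Section III gives the condition for successful decoding, and Section IV bounds the error floor. Section V treats field labels.

## II. Preliminaries

We write $q=2^m$ and $[z]_+=\max(z,0)$. Logarithms have base two. The set of neighbors of a node or set $S$ is $\partial S$.

### A. Code Ensembles

Throughout, $G$ is a finite simple bipartite graph with $N$ variable nodes, and all its degrees lie between $2$ and $\Delta$. The graph is not random.

**Definition 1.** In the ensemble $\mathrm{GL}(G,m)$, symbols lie in $\mathbb F_2^m$, and the labels are independent uniform invertible binary $m\times m$ matrices. In the ensemble $\mathrm{GF}(G,m)$, symbols lie in $\mathbb F_q$, and the labels are independent uniform nonzero elements. Every symbol $x$ is then sent as $Bx$, for one uniformly random $\mathbb F_2$-linear bijection $B:\mathbb F_q\to\mathbb F_2^m$ independent of the labels.

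Probabilities are over the ensemble and the noise.

### B. Channel Model

By symmetry we assume that the all-zero codeword is sent, so the channel output is independent of the code. Let $Z_{v,1},\dots,Z_{v,m}\in(-\infty,\infty]$ be the natural log-likelihood ratios of the bits of symbol $v$. All of them are independent copies of a variable $Z$. The capacity is $1-\eta$, where $\eta=\mathbb E\log(1+e^{-Z})$. We assume $0<\eta<1$.

Let $C_v$ be the posterior distribution of symbol $v$ given its own channel outputs. Define
$$
w_v(x)=\frac{C_v(x)}{C_v(0)},\qquad I_v=-\log C_v(0)=\sum_{s=1}^m\log(1+e^{-Z_{v,s}}).
$$
Thus $\sum_x w_v(x)=2^{I_v}$. Since $\mathbb E e^{-Z}\le1$, the Chernoff bound gives, for each $\delta>0$,
$$
\Pr(|I_v-m\eta|>\delta m)\le 2^{-\Omega(m)}. \tag{1}
$$

Condition on the magnitudes $|Z_{v,s}|$. Let $P$ be the law of independent bits with means $1/(1+e^{|Z_{v,s}|})$. By channel symmetry, the pattern $y$ of bitwise decision errors has law $P$, and
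$$
C_v(x)=P(x+y),\qquad I_v=-\log P(y). \tag{2}
$$

### C. BP Decoder and Computation Trees

The messages $\Phi^{(0)}_{c,v}$ are uniform. For $\ell\ge0$,
$$
\Psi^{(\ell)}_{v,c}(x)\propto C_v(x)\prod_{c'\in\partial v\setminus c}\Phi^{(\ell)}_{c',v}(x),\qquad
\Phi^{(\ell+1)}_{c,v}(x)\propto\sum\prod_{u\in\partial c\setminus v}\Psi^{(\ell)}_{u,c}(x_u).
$$
The sum is over the solutions of check $c$ with $x_v=x$. The belief is the distribution $D_v^{(\ell)}\propto C_v\prod_{c\in\partial v}\Phi^{(\ell)}_{c,v}$. The decision maximizes the belief, with ties broken uniformly and independently.

As in [6], a symbol is *eventually correct* if its decision is $0$ for all large $\ell$. The block error rate $P_{\rm B}$ is the probability that some symbol is not eventually correct.

A *forest over $G$* is a finite forest $T$ with a map $\pi:T\to G$ that preserves adjacency and node type, and sends distinct neighbors of a node to distinct nodes. We denote its variable nodes by $i\in V$ and its check nodes by $j\in J$. Edges inherit the labels of their images. A *solution* is an assignment $(x_i)_{i\in V}$ that satisfies the checks of $T$. Its *weight* is $\prod_i w_i(x_i)$. Unless stated otherwise, $w_i=w_{\pi(i)}$ and $I_i=I_{\pi(i)}$.

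The computation tree of $D_v^{(\ell)}$ is a tree over $G$ with root $o$ and variable levels $0,\dots,\ell$. The value $D_v^{(\ell)}(x)$ is proportional to the total weight of its solutions with $x_o=x$ [15]. The same holds for $\Psi^{(\ell)}_{v,c}$, with the branch through $c$ omitted. The difficulty is that each label and each channel output may occur in this tree many times.

### D. Scalar Recursion

Put $b^{(0)}_{c,v}=0$, and define
$$
\begin{aligned}
a^{(\ell)}_{v,c}&=I_v-\sum_{c'\in\partial v\setminus c}b^{(\ell)}_{c',v},\\
b^{(\ell+1)}_{c,v}&=\Bigl[m-\sum_{u\in\partial c\setminus v}[a^{(\ell)}_{u,c}]_+\Bigr]_+,\\
d^{(\ell)}_v&=I_v-\sum_{c\in\partial v}b^{(\ell)}_{c,v}.
\end{aligned}\tag{3}
$$
Informally, $b$ counts the bits supplied by a check, and $d$ counts the bits still missing. The values $b^{(\ell)}$ are nondecreasing in $\ell$ and nonincreasing in each $I_v$.

The *recursion at level $\theta\in[0,1)$* is (3) with $m=1$ and $I_v=\theta$ for all $v$. We call $\theta$ *decodable* if $b^{(\ell)}\equiv1$ for some $\ell$. Let $\eta^*(G)$ be the supremum of the decodable levels.

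Let $a,b,d$ be the limits of the recursion at level $\theta$. Since $d_v=a_{v,c}-b_{c,v}$, for $u\in\partial c$ we have
$$
d_u<0<a_{u,c}\ \Longrightarrow\ \sum_{v\in\partial c}[a_{v,c}]_+<1\ \Longrightarrow\ d_v<0\text{ for all }v\in\partial c. \tag{4}
$$

**Lemma 1.** If the limits satisfy $d_v<0$ for every $v$, then $\theta$ is decodable.

*Proof.* By (4), $\sum_{v\in\partial c}[a_{v,c}]_+<1$ at every check. Hence $\delta=\min b$ is positive. Define $b'=b-\delta$ where $b<1$, and $b'=1$ elsewhere.

If $b_{c,v}<1$, some $u\in\partial c\setminus v$ has $a_{u,c}>0$. This $u$ has another check $c'$, and $b_{c',u}<\theta<1$. Replacing $b$ by $b'$ therefore raises $a_{u,c}$ by at least $\delta$, and it lowers no value of $a$. So one update of $b'$ is at most $b'$ on every edge.

Since $b'\ge0$, monotonicity gives $b^{(\ell)}\le b'$ for all $\ell$. This forces $b\equiv1$. For large $\ell$ we then have $b^{(\ell)}>\theta$ everywhere, so $a^{(\ell)}<0$ and $b^{(\ell+1)}\equiv1$. ∎

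## III. Condition for Successful Decoding over MBIOS Channel

This section concerns $\mathrm{GL}(G,m)$. We first count solutions on forests in which labels are reused, and then apply the count to computation trees.

### A. Solutions on a Forest

Let $T$ be a forest over $G$ with at most $n$ nodes. In this subsection, $K$ denotes constants depending only on $n$.

**Lemma 2.** The nodes of $T$ have a total order $\prec$ with the following property. If the edges $(j,i)$ and $(j',i')$ lie over the same edge of $G$, then $j\prec j'$ if and only if $i\prec i'$.

*Proof.* Consider the free group generated by the edges of $G$. In each component of $T$, assign group elements $\gamma(z)$ to the nodes so that $\gamma(i)=\gamma(j)e$ whenever $(j,i)$ lies over $e$. Consecutive edges of a path in $T$ have different images. A path between distinct nodes therefore spells a nonempty reduced word, so $\gamma$ is injective on the component.

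A free group has a total order invariant under multiplication [16]. Use this order within each component, and place the components one after another. ∎

Fix nonempty lists $L_i\subseteq\mathbb F_2^m\setminus\{0\}$. Let $X$ be the number of solutions with $x_i\in L_i$ for all $i$. Put
$$
\mu=q^{-|J|}\prod_{i\in V}|L_i|,\qquad \sigma(J')=\sum_{i\in\partial J'}\log|L_i|-m|J'|\quad(J'\subseteq J).
$$

**Lemma 3.** Suppose that $T$ has no isolated check node, and let $t>0$.

(i) We have $\Pr(X>2^{(n+1)t}\mu)\le K2^{-t}$.

(ii) If $\sigma(J')\ge t$ for every nonempty $J'$, then $\Pr(X<\mu/2)\le K2^{-t}$.

*Proof.* If $J$ is empty, then $X=\mu$, so assume it is not. Fewer than $n$ labels occur in $T$, and a uniform binary matrix is invertible with probability above $1/4$. At the cost of a factor $4^n$, we may take the labels to be uniform among all binary matrices.

Fix $x\in\prod_iL_i$. For a check $j$ over $c$, let $\xi_j\in(\mathbb F_2^m)^{\partial c}$ have $x_i$ in position $\pi(i)$ for $i\in\partial j$, and zeros elsewhere. Check $j$ says that the uniform matrix $(h_{c,v})_{v\in\partial c}$ annihilates $\xi_j$.

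Let $J(x)$ be the set of checks $j$ for which $\xi_j$ is a sum of vectors $\xi_{j'}$ with $j'\prec j$ and $\pi(j')=\pi(j)$. Then $x$ is a solution with probability exactly $q^{-|J|+|J(x)|}$. The first check has $\xi_j\neq0$, so $J(x)\ne J$.

Take $j\in J(x)$ and $i\in\partial j$, and read the relation for $\xi_j$ in position $\pi(i)$. By Lemma 2, it expresses $x_i$ as a sum of values $x_{i'}$ with $i'\prec i$. If we choose the values in increasing order, each variable in $\partial J(x)$ thus has at most $2^n$ choices. Hence at most $2^{n^2}\prod_{i\notin\partial J'}|L_i|$ assignments have $J(x)=J'$. It follows that
$$
\mu\le\mathbb EX\le\mu\Bigl(1+2^{n^2}\sum_{\emptyset\ne J'\subsetneq J}2^{-\sigma(J')}\Bigr). \tag{5}
$$

(i) If $\sigma(J')>-t|J'|$ for all nonempty $J'$, then $\mathbb EX\le K2^{nt}\mu$, and Markov's inequality applies.

Otherwise, take a minimal nonempty $J_0$ with $\sigma(J_0)\le-t|J_0|$. Then $\sigma(J_0)-\sigma(J')\le-t$ for all $J'\subsetneq J_0$. Apply (5) to the forest on $J_0\cup\partial J_0$, for which $\mu$ equals $2^{\sigma(J_0)}$. Its expected number of solutions in the lists is at most $K2^{-t}$. A solution on $T$ restricts to one on this forest, so $\Pr(X>0)\le K2^{-t}$.

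(ii) Two disjoint copies of $T$ form a forest over $G$ with $X^2$ solutions in the lists. Thus (5) gives $\mathbb EX^2\le\mu^2(1+K2^{-t})$. Since $\mathbb EX\ge\mu$, we get $\mathbb E(X-\mu)^2\le K2^{-t}\mu^2$. Markov's inequality finishes the proof. ∎

Now fix arbitrary weights $w_i\ge0$ with $w_i(0)=1$, and real numbers $I_i$. For $S\subseteq V$, let $W_S$ be the total weight of the solutions with support exactly $S$. Put
$$
F(S)=\sum_{i\in S}I_i-m|\partial S|.
$$

**Lemma 4.** Let $t\ge\log(m+2)$. Each conclusion below holds with probability at least $1-K2^{-t}$.

(i) Suppose that $\sum_{x\ne0}w_i(x)\le2^{I_i}$ for all $i$. Then $W_S\le2^{F(S)+Kt}$ for all $S$.

(ii) Suppose that each $i$ with $I_i\ge3t$ has at least $2^{I_i-3t}$ nonzero values of weight at least one. Then $\sum_SW_S\ge2^{\max F-Kt}$.

*Proof.* (i) Divide the nonzero values at $i$ into classes $s=0,\dots,m$. For $s<m$, class $s$ consists of the values with $2^{I_i-s-1}<w_i(x)\le2^{I_i-s}$. Class $m$ contains the rest. Class $s$ has at most $2^{s+1}$ members, each of weight at most $2^{I_i-s}$.

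Choose $S$ and a nonempty class for each of its members. Apply Lemma 3(i) to the forest on $S\cup\partial S$, with $(n+1)t$ in place of $t$. The corresponding solutions have total weight at most $2^{F(S)+n+(n+1)^2t}$, except with probability $K2^{-(n+1)t}$. There are at most $(m+2)^n\le2^{nt}$ choices. Summing the weights and the exceptional probabilities proves (i).

(ii) Let $S$ maximize $F(S)-4t|S|$. Comparing $S$ with $S\setminus S'$, for $S'\subseteq S$, gives
$$
\sum_{i\in S'}(I_i-4t)\ge m\bigl(|\partial S|-|\partial(S\setminus S')|\bigr).
$$
In particular, $I_i\ge4t$ on $S$. On the forest $S\cup\partial S$, take as lists the nonzero values of weight at least one. For nonempty $J'\subseteq\partial S$, the inequality with $S'=S\cap\partial J'$ yields $\sigma(J')\ge t$. Lemma 3(ii) now gives
$$
W_S\ge2^{F(S)-3t|S|-1}\ge2^{\max F-4nt-1}. \qquad∎
$$

### B. Beliefs after a Fixed Number of Iterations

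In the next theorem, $d_v^{(\ell)}$ is computed by (3) from the word actually received.

**Theorem 1.** Fix $\ell$ and $\Delta$, and consider $\mathrm{GL}(G,m)$.

(a) There is $K=K(\ell,\Delta)$ such that, for every $G$, $v$, $m$, MBIOS channel and $t\ge\log(m+2)$, with probability at least $1-K2^{-t}$,
$$
\Bigl|-\log D_v^{(\ell)}(0)-[d_v^{(\ell)}]_+\Bigr|\le Kt.
$$

(b) Fix the channel as well. With probability tending to one as $m\to\infty$, the decision on $v$ at iteration $\ell$ is correct if $d_v^{(\ell)}\le-4m^{1/3}$ and wrong if $d_v^{(\ell)}\ge4m^{1/3}$.

*Proof.* (a) We first verify the hypotheses of Lemma 4. That of (i) always holds. Let $R_u$ be the number of $x$ with $w_u(x)\ge1$. By (2), listing the patterns in decreasing order of probability gives
$$
\mathbb E\bigl[2^{I_u}/R_u\bigr]\le\sum_{r=1}^q\frac1r\le m+1.
$$
So $R_u\ge2^{I_u-2t}$ with probability at least $1-2^{-t}$. On this event, $I_u\ge3t$ implies $R_u-1\ge2^{I_u-3t}$. By a union bound, the hypothesis of (ii) holds on the whole computation tree with probability at least $1-K2^{-t}$. We condition on such a channel output.

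Let $W_0$ and $W_1$ be the total weights of the solutions with $x_o=0$ and $x_o\ne0$. Let $F_0$ and $F_1$ be the maxima of $F(S)$ over sets that omit and contain $o$. Apply Lemma 4 to the tree, and to the forest obtained by deleting $o$. With probability at least $1-K2^{-t}$,
$$
\begin{gathered}
|\log W_0-F_0|\le Kt,\qquad \log W_1\le F_1+Kt,\\
|\log(W_0+W_1)-\max(F_0,F_1)|\le Kt.
\end{gathered}\tag{6}
$$

It remains to show that $F_1-F_0=d_v^{(\ell)}$. Write $F_0(i)$ and $F_1(i)$ for the two maxima in the subtree rooted at $i$. For a child $j$ of $o$, sum over the children $i$ of $j$ to define
$$
M=\sum_iF_0(i),\qquad A=\sum_i[F_1(i)-F_0(i)]_+.
$$
The branch through $j$ contributes $M+A-m$ to $F_1$, and $\max(M,M+A-m)$ to $F_0$. The difference is $-[m-A]_+$. By induction on the depth, this is recursion (3). Since $1/D_v^{(\ell)}(0)=(W_0+W_1)/W_0$, part (a) follows.

(b) Put $\tau=m^{1/3}$ and $t=\log(m+2)$. If $d_v^{(\ell)}\le-4\tau$, then (6) gives $W_1<W_0$ for large $m$, so the decision is correct.

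For the other assertion, first suppose that $\Pr(0<|Z|<\infty)=0$. The channel is then a BEC, and the belief is uniform on a subspace. The decision is correct with probability $D_v^{(\ell)}(0)$, so (a) suffices.

For any other channel, let $L_o=\{x:2^\tau\le w_v(x)\le2^{2\tau}\}$. We claim that $C_v(L_o)\ge1/m$ with probability tending to one. Given the magnitudes in (2), $-\log P(y)$ is a sum of $m$ independent terms with uniformly bounded third moments. By the law of large numbers, its variance is $\Theta(m)$ with probability tending to one. For any fixed $R$, the sample $I_v$ lies within $R\sqrt m$ of the mean, except with probability $O(R^{-2})$. The Berry–Esseen theorem then gives the interval $[I_v-2\tau,I_v-\tau]$ mass $\Omega_R(\tau/\sqrt m)$. Since $R$ is arbitrary, the claim follows. It implies $|L_o|\ge2^{I_v-3\tau}$ for large $m$.

Assume $d_v^{(\ell)}\ge4\tau$. For $i\ne o$, let $L_i=\{x\ne0:w_i(x)\ge1\}$. Replace each weight by the indicator of $L_i\cup\{0\}$, and replace $I_o$ by $\log|L_o|$. Both hypotheses of Lemma 4 still hold. The value $F_0$ is unchanged, and $F_1$ becomes some $F_1'\ge F_0+\tau$. Lemma 4 gives at least $2^{F_1'-Kt}$ solutions in these sets, of which at most $2^{F_0+Kt}$ have $x_o=0$. So at least $2^{F_1'-Kt-1}$ have $x_o\in L_o$. Each has original weight at least $2^\tau$.

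We next bound the number of their root values. Choose $S_0\not\ni o$ attaining $F_0$, and delete $S_0\cup\partial S_0$. Every solution restricts to a solution on the remaining forest. On that forest, a set $S\ni o$ has $F$-value at most $F_1'-F_0$, as we see by adjoining $S_0$. By Lemma 4(i), at most $2^{F_1'-F_0+Kt}$ root values occur.

Hence some nonzero root value carries weight at least $2^{F_0+\tau-2Kt-1}$. By (6), this exceeds $W_0$ for large $m$, and the decision is wrong. ∎

### C. Threshold

Theorem 1 concerns a fixed iteration. To prove eventual correctness, we also need a set of messages that the decoder cannot leave.

Put $r^{(\ell)}_{v,c}(x)=\Psi^{(\ell)}_{v,c}(x)/\Psi^{(\ell)}_{v,c}(0)$. We regard $r$ as a vector indexed by edges and nonzero $x$, with the convention $r_{v,c}(0)=1$. Define
$$
\mathcal M(r)_{v,c}(x)=w_v(x)\prod_{c'\in\partial v\setminus c}\ \sum\prod_{u\in\partial c'\setminus v}r_{u,c'}(x_u),
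$$
where the sum is over the solutions of check $c'$ with $x_v=x$. The BP update divides each such sum by its value at $x=0$, which is at least one. Therefore
$$
r^{(\ell+1)}\le\mathcal M(r^{(\ell)}). \tag{7}
$$
The map $\mathcal M$ is polynomial, with nonnegative coefficients and no constant term. Let $\varepsilon$ be the vector with all entries $q^{-2}$.

**Theorem 2.** Consider $\mathrm{GL}(G,m)$ over an MBIOS channel of capacity $1-\eta$.

(a) Suppose that $\eta<\eta^*(G)$. There are $\ell_1,K,\kappa>0$ such that, with probability at least $1-KN2^{-\kappa m}$, all decisions at all iterations $\ell>\ell_1$ are correct. The constants depend only on the channel, on $\Delta$, on a decodable level $\theta>\eta$, and on an $\ell_0$ for which $b^{(\ell_0)}\equiv1$ at that level.

(b) Suppose that $\eta>\eta^*(G)$. There is a symbol whose decision at each fixed iteration is wrong with probability tending to one as $m\to\infty$.

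*Proof.* (a) We may assume that $m$ is large. By (1), we may also assume $I_v\le m\theta$ for all $v$. Then $a^{(\ell_0)}<0$ on every edge. Put $L=\lceil3/(1-\theta)\rceil$ and $\ell_1=\ell_0+L$. We use Lemma 4 only on trees of depth at most $\ell_1+L$. We take $t=\delta m$, with $\delta>0$ so small that the total loss $Kt$ in each estimate is at most $m$.

Consider the computation tree of $\Psi^{(\ell)}_{v,c}$. Since the labels are invertible, $W_S=0$ unless $S$ is a stopping set, that is, unless no check has exactly one neighbor in $S$. Let $\phi^{(\ell)}$ be the maximum of $F(S)-F_0$ over all these trees and all stopping sets containing the root. As in Theorem 1, $F_1-F_0=a^{(\ell)}_{v,c}$, so $\phi^{(\ell_0)}\le0$.

Let $\ell>\ell_0$. The value $F_0$ is at least $\sum_iF_0(i)$, summed over the grandchildren of the root. A stopping set containing the root contains a grandchild, and it restricts to a stopping set in each grandchild's subtree. The root and its checks contribute at most $m\theta-m$ to $F$. By induction,
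$$
\phi^{(\ell)}\le\phi^{(\ell-1)}-m(1-\theta).
$$
Thus $\phi^{(\ell)}\le-3m$ for $\ell\ge\ell_1$. Lemma 4, applied as in (6), yields
$$
r^{(\ell)}\le\varepsilon\qquad(\ell_1\le\ell<\ell_1+L). \tag{8}
$$

Next, an entry of $\mathcal M^L(\varepsilon)$ is at most $W_1$ for a computation tree of depth $L$ whose leaves give weight $q^{-2}$ to each nonzero value. In Lemma 4(i), we can take $I_i=-m$ at these leaves. A stopping set containing the root has at least $L$ members that are not leaves, and each has its own child check. Its $F$-value is therefore at most $-Lm(1-\theta)\le-3m$. Hence
$$
\mathcal M^L(\varepsilon)\le\varepsilon. \tag{9}
$$

By a union bound over the edges, (8) and (9) hold except with probability $KN2^{-\kappa m}$. With (7), they imply $r^{(\ell)}\le\varepsilon$ for every $\ell\ge\ell_1$. For $\ell>\ell_1$ and $x\neq0$, we obtain
$$
D_v^{(\ell)}(x)/D_v^{(\ell)}(0)\le q^{-2}(1+1/q)^{\Delta}<1.
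$$

(b) Choose $\eta^*(G)<\theta<\theta'<\eta$. By Lemma 1, some $v$ has $d_v^{(\ell)}\ge0$ for all $\ell$ at level $\theta$. By (1), with probability tending to one all $I_u$ are at least $m\theta'$. For the received word, monotonicity then gives $d_v^{(\ell)}\ge m(\theta'-\theta)$. Apply Theorem 1(b). ∎

**Corollary 1.** If every check of $G$ has degree $k$, then $\eta^*(G)=1/(k-1)$. For $\eta<1/(k-1)$, the constants in Theorem 2(a) depend only on the channel, $k$ and $\Delta$. Hence, on every sequence of such graphs with bounded degrees and $N\to\infty$, an alphabet of size polynomial in $N$ suffices for $P_{\rm B}\to0$ in $\mathrm{GL}(G,m)$.

*Proof.* If $(k-1)\theta\ge1$, then $b^{(\ell)}\equiv0$. Otherwise, $\min b^{(\ell)}$ either reaches one or increases by at least $1-(k-1)\theta$ in each iteration. So $\ell_0$ can be chosen independently of $G$. Take $m=\lceil(2/\kappa)\log N\rceil$. ∎

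**Discussion 1.** The recursion at level $\theta$ on a covering graph of $G$ is the lift of the recursion on $G$. Thus $G$ has the same threshold as its covers of arbitrarily large girth. In this sense $\eta^*(G)$ is the cycle-free threshold, with $m\to\infty$ taken before $\ell\to\infty$, as in [9]. At the precision of Theorem 1, the only effect of cycles is that the same $I_u$ enters (3) several times.

**Discussion 2.** Graphs full of four-cycles can approach capacity. Place $k\ge2$ variables at each of the positions $p=1,\dots,L$, and join them to the checks $p,\dots,p+s-1$, where $s\ge2$. This is the coupled protograph of [9], used without lifting.

For $\theta<1/k$, induction on $p$ shows that, in the limit, check $p$ sends at least $1-(k-1)\theta>\theta$ to each variable at position $p$. Lemma 1 gives $\eta^*\ge1/k$. By Theorem 2, ordinary BP decodes $\mathrm{GL}(G,m)$ for large $m$ on every MBIOS channel of capacity above $1-1/k$. The design rate tends to $1-1/k$ as $L\to\infty$.

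## IV. Analysis of Error Floors

Cycles do not change the threshold, but they do limit how fast the error rate decays. The primitive zigzag cycle of weight $g$ in [6] fails when a sum of $gm$ log-likelihood ratios is nonpositive. The next theorem shows that $gm$ is the scale of the exponent for the whole code, up to the threshold.

**Theorem 3.** Fix $k\ge2$ and an MBIOS channel with $\eta<1/(k-1)$. There are $\kappa_1,\kappa_2,m_0>0$ such that, for every $(2,k)$-regular graph $G$ of girth $2g$ and every $m\ge m_0$, the ensemble $\mathrm{GL}(G,m)$ satisfies
$$
2^{-\kappa_1gm}\le P_{\rm B}\le N2^{-\kappa_2gm}.
$$

*Proof.* For the lower bound, take a shortest cycle. The product of the labels and inverse labels around it is a uniform invertible matrix. It fixes a given nonzero vector with probability $1/(q-1)$, and the cycle then carries a nonzero codeword of binary weight at most $gm$. Any decoder fails with probability at least $\frac12\Pr(Z\le0)^{gm}$ on this codeword or on zero. The failure probability of BP is the same for both, and $\Pr(Z\le0)>0$ because $\eta>0$.

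For the upper bound, Corollary 1 covers any bounded range of $g$. Suppose that $g$ is large, and put $L=\lfloor(g-1)/2\rfloor$. It suffices to establish
$$
\mathcal M^L(r^{(0)})\le\varepsilon/2,\qquad\mathcal M^L(\varepsilon)\le\varepsilon/2. \tag{10}
$$
Indeed, $\mathcal M(\lambda r)\le\lambda\mathcal M(r)$ for $0\le\lambda\le1$. So (7) and (10) imply $r^{(\ell)}\to0$, and all symbols are eventually correct.

Computation trees of depth $L$ embed in $G$, so their labels and channel outputs are independent. For a given edge, the entries in either inequality of (10) are at most $\Sigma=\sum_SW_S$. Here $S$ ranges over the rooted subtrees of the $(k-1)$-ary tree of variables that reach depth $L$. For the second inequality, the leaves have weights $q^{-2}$. Each such $S$ has $|S|>L$ and $|\partial S|\ge(|S|-1)/(k-1)$. At most $2^{kn}$ of them have size $n$.

We use Gallager's method [17]. For $0<\rho\le1$, put
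$$
s=\frac1{1+\rho},\qquad\eta_\rho=\frac1\rho\log\mathbb E(1+e^{-sZ})^\rho.
$$
Then $\rho(1-\eta_\rho)$ is Gallager's function $E_0(\rho)$, so $\eta_\rho\to\eta$ as $\rho\to0$. Fix $\rho$ with $\eta_\rho<1/(k-1)$.

Every variable satisfies $\mathbb E(\sum_{x\ne0}w_i(x)^s)^\rho\le2^{m\rho\eta_\rho}$. This includes the modified leaves, since $s\ge1/2$. An assignment with support $S$ is a solution with probability at most $(q-1)^{-|\partial S|}$. Subadditivity of the powers $s$ and $\rho$, followed by Jensen's inequality over the labels, gives
$$
\mathbb E\,\Sigma^{s\rho}\le\sum_{n>L}2^{kn}\,2^{m\rho\eta_\rho n}(q-1)^{-\rho(n-1)/(k-1)}\le2^{m-\kappa mL}
$$
for some $\kappa>0$ and all large $m$. By Markov's inequality and a union bound over the $2N$ edges, (10) fails with probability at most $8N2^{3m-\kappa mL}$. For large $g$, this is at most $N2^{-\kappa gm/4}$. ∎

## V. Labels from the Galois Field

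We now fix $G$ and consider $\mathrm{GF}(G,m)$. Constants may depend on $G$.

Theorem 1 is false for this ensemble, because the labels commute. For example, let all variables have degree three and all checks degree two, and use the BEC. The recursion predicts success at iteration $\ell$ once $(3\cdot2^\ell-2)(1-\eta)>1$. However, each variable of the computation tree equals the root times a Laurent monomial in the labels. Only polynomially many monomials in $\ell$ occur. For large $\ell$ and suitable $\eta$, there are too few distinct constraints to determine the root.

We show that the threshold nevertheless survives. The reason is that success and failure can both be certified by trees in which no monomial is repeated.

### A. Separated Trees

A forest over $G$ is *separated* if there are integers $\omega_e$ for the edges of $G$, and integers $p(z)$ for its own nodes, with two properties. First, $p(i)-p(j)=\omega_e$ whenever $(j,i)$ lies over $e$. Second, $p$ is injective on the variable nodes. Subforests inherit this property.

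In a rooted tree, the *flow* of a node is the vector of signed counts of the edges of $G$ along its path from the root. If the variable nodes have distinct flows, a generic choice of $\omega$ shows that the tree is separated.

For a nonempty set $S$ of variables of $G$, let $G_S$ be the subgraph on $S\cup\partial S$. A forest over $G_S$ is *full* if each check has the same degree as its image in $G_S$. Fix an irrational $\theta\in(0,1)$.

A *move* $(v,c)$ is an edge of $G_S$ directed from the variable to the check. A set $\mathcal D$ of moves is *acyclic* if no cycle can be traversed with all its variable-to-check steps in $\mathcal D$. For such a set and any move $(v,c)$, construct the *branch* $T_{\mathcal D}(v,c)$ as follows.

- The root lies over $v$. Its only child, the *top check*, lies over $c$.
- Each check receives all its other neighbors in $G_S$ as children.
- Each non-root variable over $u$ receives the checks $c'$ with $(u,c')\in\mathcal D$ as children, except the check over which its parent lies.

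By acyclicity, downward paths from the top check are self-avoiding in $G_S$. So the branch is finite. Its *gain* $f_{\mathcal D}(v,c)$ is its number of checks minus $\theta$ times its number of non-root variables. The gain is nonzero and satisfies
$$
f_{\mathcal D}(v,c)=1-\sum_{u\in S\cap\partial c\setminus v}\Bigl(\theta-\sum_{c'\ne c,\ (u,c')\in\mathcal D}f_{\mathcal D}(u,c')\Bigr). \tag{11}
$$
Let $T_{\mathcal D}(v)$ consist of a root over $v$ and all the branches with $(v,c)\in\mathcal D$. This tree is full. Its paths from the root are self-avoiding, so it is separated.

**Lemma 5.** For every nonempty $S$, at least one of the following holds.

(A) Some full separated tree over $G_S$ has $|J|>\theta|V|$.

(B) For some acyclic $\mathcal D$, the gain is positive on $\mathcal D$ and negative off $\mathcal D$, and $\sum_c[f_{\mathcal D}(v,c)]_+\le\theta$ for all $v\in S$.

If $\theta$ is decodable, then (A) holds for every nonempty $S$. Otherwise, there is a nonempty $S$ for which (B) holds and every full tree over $G_S$ has $|J|<\theta|V|$.

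*Proof.* Take $\mathcal D$ maximal among the acyclic sets with $f_{\mathcal D}>0$ on $\mathcal D$. Suppose that a move $e=(v,c)\notin\mathcal D$ has positive gain. If $\mathcal D\cup\{e\}$ were acyclic, induction on the height in (11) would give $f_{\mathcal D\cup\{e\}}\ge f_{\mathcal D}$. This contradicts maximality. So $e$ closes a cycle, and $T_{\mathcal D}(e)$ contains a non-root copy of $v$ with no neighbor over $c$.

Chain $n$ copies of this branch, identifying the root of each with that copy of $v$ in the previous one. The result is a full tree with
$$
|J|-\theta|V|=nf_{\mathcal D}(e)-\theta,
$$
which is positive for large $n$. Within a branch, downward paths from the top check never use the edge $\{v,c\}$. The count of this edge in a flow therefore identifies the copy. The rest of the flow identifies the self-avoiding path within that copy. The tree is separated, so (A) holds.

Otherwise, all gains off $\mathcal D$ are negative. If $\sum_c[f_{\mathcal D}(v,c)]_+>\theta$ for some $v$, then $T_{\mathcal D}(v)$ gives (A). In the remaining case (B) holds.

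Assume (B). Comparing (3) with (11) shows inductively that $b^{(\ell)}_{c,v}\le[f_{\mathcal D}(v,c)]_+\le\theta$ on $G_S$. So $\theta$ is not decodable.

Finally, assume that $\theta$ is not decodable. Take the limits $a,b,d$, and let $S=\{v:d_v\ge0\}$. It is nonempty by Lemma 1. For $v\in S$ we have $a_{v,c}\ge0$. For $u\notin S$ adjacent to $c\in\partial S$, (4) gives $a_{u,c}\le0$. Hence, on $G_S$,
$$
b_{c,v}\ge1-\sum_{u\in S\cap\partial c\setminus v}\Bigl(\theta-\sum_{c'\in\partial u\setminus c}b_{c',u}\Bigr).
$$
Consider any full tree rooted over $v$. Since $b\geq0$, induction on the height shows that the part below a child over $c$ has gain at most $b_{c,v}$. Thus $|J|-\theta|V|\le-d_v\le0$. Irrationality of $\theta$ excludes equality. In particular (A) fails, so (B) holds. ∎

For a forest $T$ and $U\subseteq V$, let $\nu(U)$ be the largest size of a matching between $U$ and $J$. By König's theorem, some $J'\subseteq J$ satisfies $\nu(U)=|J\setminus J'|+|U\cap\partial J'|$. For this $J'$,
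$$
\theta|U|-\nu(U)=\theta|U\setminus\partial J'|-(1-\theta)|U\cap\partial J'|-|J|+|J'|. \tag{12}
$$

**Lemma 6.** Fix a separated forest, and lists $L_i\subseteq\mathbb F_2^m$ of size at most $2^\lambda$. Let $X$ count the nonzero solutions with $Bx_i\in L_i$ for all $i$. Outside a set of labelings of probability $O(1/q)$,
$$
\mathbb E_BX\le(1+O(1/q))\,2^{\lambda|V|-m\nu(V)}+O(1)\sum_{\emptyset\ne U\subsetneq V}2^{\lambda|U|-m\nu(U)}.
$$

*Proof.* Order the variables by $p$. For $x\ne0$, let $U$ consist of the $i$ for which $x_i$ is outside the $\mathbb F_2$-span of the earlier values. Then $x=Ax_U$ for a binary $V\times U$ matrix $A$. It has $A_{i,i}=1$ for $i\in U$, and $A_{i,i'}=0$ if $p(i)<p(i')$. There are $O(1)$ pairs $(U,A)$, and only one has $U=V$.

Let $H$ be the parity-check matrix of the forest. Regard the labels as indeterminates, and substitute $h_e=z^{\omega_e}$. Then
$$
(HA)_{j,i'}=z^{p(i')-p(j)}\sum_{i\in\partial j}A_{i,i'}z^{p(i)-p(i')}.
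$$
After rescaling rows and columns, this is a polynomial matrix. Its value at $z=0$ is the incidence matrix between $J$ and $U$. A forest has at most one perfect matching, so the minor selected by a maximum matching equals one there.

The corresponding minor of $HA$ is therefore a nonzero polynomial in the labels. By the Schwartz–Zippel lemma, with probability $1-O(1/q)$ we have $\operatorname{rank}HA\ge\nu(U)$ for all $(U,A)$.

Each pair then accounts for at most $q^{|U|-\nu(U)}$ solutions. For each of them, $(Bx_i)_{i\in U}$ is uniform among the linearly independent tuples. It lies in the lists with probability at most $(1+O(1/q))(2^\lambda/q)^{|U|}$. Summing proves the lemma. ∎

### B. Threshold

The *$\theta$-truncated decoder* replaces every entry $C_v(x)<2^{-m\theta}$ by zero and then runs BP. It declares failure if a message vanishes identically.

**Theorem 4.** Fix $G$, and consider $\mathrm{GF}(G,m)$ as $m\to\infty$.

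(a) On an MBIOS channel with $\eta<\theta<\eta^*(G)$, the $\theta$-truncated decoder has $P_{\rm B}\le2^{-\Omega(m)}$.

(b) On the BEC with erasure probability $\eta$, ordinary BP has $P_{\rm B}\to0$ if $\eta<\eta^*(G)$, and $P_{\rm B}\to1$ if $\eta>\eta^*(G)$.

*Proof.* (a) The retained bit strings form lists $L_v$ of size at most $2^{m\theta}$. By (1), they all contain zero, except with probability $2^{-\Omega(m)}$. We use nothing else about them, so we may increase $\theta$ to an irrational decodable level.

For each nonempty $S$, take the tree of Lemma 5(A). Pass to a minimal set $J$ of its checks with $|J|>\theta|\partial J|$. Let $T_S$ be the full separated forest on $J$ and $V=\partial J$.

On $T_S$, the quantity (12) is negative for every nonempty $U$. If $J'=J$, it equals $-(1-\theta)|U|$. Otherwise minimality gives $|J'|\le\theta|\partial J'|$, so it is at most $\theta|V|-|J|<0$. By Lemma 6 and a union bound, with probability $1-2^{-\Omega(m)}$ no $T_S$ has a nonzero solution in the lists.

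The supports of the BP messages decrease, contain zero and eventually stabilize. Let $Y_v$ be the final support of the belief at $v$. For every check $c$ of $v$, each $x\in Y_v$ extends to a solution of $c$ with $x_u\in Y_u$. Indeed, $\Phi_{c,v}(x)>0$ supplies values with $\Psi_{u,c}(x_u)>0$. Since also $\Psi_{v,c}(x)>0$, these values have $\Phi_{c,u}(x_u)>0$.

Suppose that $S=\{v:Y_v\ne\{0\}\}$ is nonempty. Give one variable of $T_S$ a nonzero value from its set $Y_v$, and extend it check by check through its component. Put zero on the other components. This is a solution, because $T_S$ is full and $Y_u=\{0\}$ outside $S$. We have a contradiction, so every belief ends up supported on zero.

(b) On the BEC, truncation changes nothing when all $I_v\le m\theta$. The first assertion thus follows from (a).

For the second, choose an irrational $\theta\in(\eta^*(G),\eta)$, and take $S$ and $\mathcal D$ from the last assertion of Lemma 5. Put $\lambda=\lfloor m\theta\rfloor$. With probability tending to one, every symbol has at least $\lambda$ erased bits. Let $L_v$ be the subspace spanned by $\lambda$ of its erased positions.

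Fix a move $(v,c)\notin\mathcal D$. We claim that, with probability tending to one, every root value extends to a solution on $T_{\mathcal D}(v,c)$ whose other values lie in the lists.

Delete the root of this branch. The remaining tree is separated, since paths from the top check are self-avoiding. In it, every nonempty $J'\subseteq J$ satisfies
$$
|J'|<\theta|\partial J'|. \tag{13}
$$
To see this, consider the components of $J'\cup\partial J'$. A component that avoids the top check is a full tree, so Lemma 5 applies. A component that contains it is obtained by removing branches of positive gain. Its gain is at most $f_{\mathcal D}(v,c)<0$.

By (13), $\nu(V)=|J|$. By (12) and (13), every $U\subsetneq V$ satisfies $\theta|U|-\nu(U)<\theta|V|-|J|$. Put $\mu=2^{\lambda|V|-m|J|}$, which tends to infinity. Outside the exceptional labelings, Lemma 6 gives $\mathbb E_B(X+1)\le(1+o(1))\mu$.

Now $X+1$ is the size of the kernel of the $\mathbb F_2$-linear syndrome map
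$$
\prod_{i\in V}B^{-1}L_{\pi(i)}\longrightarrow\mathbb F_q^J.
$$
This size is $\mu$ if the map is onto, and at least $2\mu$ otherwise. So the map is onto with probability tending to one, which proves the claim. By a union bound, the claim holds for all moves off $\mathcal D$ together.

Take any $v\in S$. The full tree $T_{\mathcal D}(v)$ has $|J|<\theta|V|$. For large $m$, counting binary unknowns and equations gives a nonzero solution on it in the lists. Every check missing at one of its variables corresponds to a move off $\mathcal D$. Attach the corresponding branches, extend the solution by the claim, and repeat indefinitely.

This produces a nonzero solution on the universal cover of a component of $G_S$. Extended by zero, it is a solution on the universal cover of $G$ that agrees with every unerased bit. Let $u$ be the image of a node with a nonzero value. Restricting to computation trees shows that $D_u^{(\ell)}$ is uniform on a nonzero subspace for every $\ell$. Almost surely, $u$ is not eventually correct. ∎

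## VI. Conclusion

We have shown that, for large alphabets, random labels give every Tanner graph of minimum degree at least two the BP threshold of its cycle-free cover. For matrix labels, this holds for the ordinary decoder on all MBIOS channels, with a converse at each fixed iteration. For field labels in a random basis, the threshold is reached after truncating the initial messages, and it is exact on the BEC. For $(2,k)$-regular graphs with matrix labels, the girth reappears in the exponent of the error floor.

We leave three questions open. Does the converse hold for unlimited iterations on every MBIOS channel? Can the truncation in Theorem 4 be removed? Can its random basis be replaced by a prescribed one?

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

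[3] M. Davey and D. MacKay, "Low-density parity check codes over GF($q$)," *IEEE Commun. Lett.*, vol. 2, no. 6, pp. 165–167, 1998.

[4] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," arXiv:cs/0511100, 2005.

[5] C. Poulliat, M. Fossorier, and D. Declercq, "Design of regular $(2,d_c)$-LDPC codes over GF($q$) using their binary images," *IEEE Trans. Commun.*, vol. 56, no. 10, pp. 1626–1635, 2008.

[6] T. Nozaki, K. Kasai, and K. Sakaniwa, "Analysis of error floors of non-binary LDPC codes over MBIOS channel," *IEICE Trans. Fundamentals*, vol. E94-A, no. 11, 2011; arXiv:1106.2109.

[7] T. Nozaki, K. Kasai, and K. Sakaniwa, "Analysis of error floors for non-binary LDPC codes over general linear group through $q$-ary memoryless symmetric channels," *IEICE Trans. Fundamentals*, vol. E95-A, no. 12, 2012.

[8] A. Montanari and R. Urbanke, "Iterative coding for network coding," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, pp. 1563–1572, 2013.

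[9] K. Tazoe, K. Kasai, and K. Sakaniwa, "Non-binary LDPC codes with large alphabet size," arXiv:1401.7290, 2014.

[10] Y. Weiss, "Correctness of local probability propagation in graphical models with loops," *Neural Computation*, vol. 12, no. 1, pp. 1–41, 2000.

[11] H. D. Pfister and P. O. Vontobel, "On the relevance of graph covers and zeta functions for the analysis of SPA decoding of cycle codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[12] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. IEEE Symp. Foundations of Computer Science*, 2020.

[13] I. Mineyev, "Submultiplicativity and the Hanna Neumann conjecture," *Ann. of Math.*, vol. 175, pp. 393–414, 2012.

[14] J. Friedman, "Sheaves on graphs and their homological invariants," arXiv:1104.2665, 2011.

[15] N. Wiberg, "Codes and decoding on general graphs," Ph.D. dissertation, Linköping University, 1996.

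[16] B. H. Neumann, "On ordered groups," *Amer. J. Math.*, vol. 71, pp. 1–18, 1949.

[17] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.
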